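\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\LL}{\mathcal L}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\title{Sharp exponential terms for the small singular values of dense signed random combinatorial matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
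\maketitle

\begin{abstract}
Consider an $n\times n$ matrix $M_n$ with independent rows, each chosen uniformly among the $\{-1,0,1\}$-vectors with $d$ nonzero coordinates. For $d=n/2$, fixed $\eta>0$, large $n$ and all $\varepsilon\ge0$, we prove
\[
\PP\big(s_n(M_n)\le \varepsilon n^{-1/2}\big)\le C_\eta\varepsilon+n2^{-n}+(3/8+\eta)^n,
\]
and we deduce that $M_n$ is singular with probability $n2^{-n}+(3/8+o(1))^n$. For $1\le k\le c_\eta n$ we also prove
\[
\PP\big(s_{n-k+1}(M_n)\le \varepsilon k n^{-1/2}\big)\le (C_\eta\varepsilon)^{k^2}+(1/2+\eta)^{kn}.
\]
The exponent $k^2$ is the Gaussian one, and the base $1/2$ is optimal. Both inequalities hold, with suitable bases, whenever $d\ge\lambda n$ for a fixed $\lambda>0$. The second also allows a deterministic shift of Hilbert--Schmidt norm $O(n)$.
\end{abstract}

\section{Introduction and Main Results}

Write $s_1(A)\ge\dots\ge s_n(A)$ for the singular values of a real $n\times n$ matrix $A$. The number $s_{n-k+1}(A)$ is the distance in operator norm from $A$ to the matrices of rank at most $n-k$. A lower tail estimate for it is therefore a quantitative bound on the probability of corank at least $k$.

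For a standard Gaussian matrix, Edelman \cite{Ed} found that $\PP(s_n\le\varepsilon n^{-1/2})$ has order $\varepsilon$. Szarek \cite{Sz} bounded $\PP(s_{n-k+1}\le\varepsilon kn^{-1/2})$ by $(C\varepsilon)^{k^2}$, and this exponent is optimal. A discrete matrix is singular with positive probability, so an additive term is needed. Rudelson and Vershynin \cite{RV08} obtained $C\varepsilon+e^{-cn}$ for $k=1$ and i.i.d.\ sub-Gaussian entries. Tikhomirov \cite{Ti} found the optimal base of the exponential term for Bernoulli entries. Its exact asymptotics were determined by Jain, Sah and Sawhney \cite{JSS21} for finitely supported laws that are not uniform, and by Hu, Song and Wu \cite{HSW} for uniform ones.

For $k>1$ and i.i.d.\ entries, Nguyen \cite{Ng} proved bounds of the form $(C\varepsilon)^{\gamma k^2}+e^{-cn}$ with $\gamma<1$. Dai, Su and Wang \cite{DSW} obtained such bounds with additive term $e^{-ckn}$ in a restricted range of $k$. At $\varepsilon=0$, the bound $e^{-ckn}$ is due to Rudelson \cite{Ru} for $k\le c\sqrt n$, and to Hunter, Kwan, Sauermann and Sawhney \cite{HKSS} for sign matrices and all $k$. The optimal base for Bernoulli matrices, still at $\varepsilon=0$, was found in \cite{JSS22} for fixed $k$ and by Song and Wang \cite{SW} for $k\le c\sqrt{\log n}$.

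We study matrices whose rows have prescribed support sizes. For $\{0,1\}$-matrices with $n/2$ ones in each row, Tran \cite{Tr} proved the bound $C\varepsilon+2e^{-cn}$, and the additive term was improved to $(1/2+\eta)^n$ in \cite{JSS21}. To define the signed model, put
\[
\Omega_{m,w}=\{x\in\{-1,0,1\}^m:|\supp x|=w\},
\]
and let $M_n$ have independent rows, uniform on $\Omega_{n,d}$. For $d=n/2$, Yu \cite{Yu} proved
\begin{equation}\label{eq:yu}
\PP\big(s_n(M_n)\le\varepsilon n^{-1/2}\big)\le C\varepsilon+e^{-cn}
\end{equation}
with an unspecified $c>0$. An upper bound for $s_n(M_n)$ was later given in \cite{SSYY}. For dense signed regular matrices, the analogue of \eqref{eq:yu} and a corank bound $e^{-ckn}$ were proved in \cite{LSYY}. The sharp i.i.d.\ estimates for $s_n$ do not pass to $M_n$ by conditioning, because the row constraints have probability $e^{-\Theta(n\log n)}$.

Our first result identifies the additive term in \eqref{eq:yu}. For $p\in[0,1]$ let
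\[
\beta(p)=\max\{1-p,\ p/2\},\qquad q(p)=(1-p)^2+p^2/2.
\]
When $p=d/n$, these are the largest atom of an entry and the probability that two independent copies of an entry agree.

\begin{theorem}\label{thm:one}
Let $\lambda\in(0,1]$ and $\eta>0$. There are $C,n_0$, depending only on $\lambda$ and $\eta$, such that for $n\ge n_0$, $\lambda n\le d\le n$, $p=d/n$ and $\varepsilon\ge0$,
\[
\PP\big(s_n(M_n)\le\varepsilon n^{-1/2}\text{ and $M_n$ has no zero column}\big)\le C\varepsilon+(q(p)+\eta)^n.
\]
Consequently $\PP(s_n(M_n)\le\varepsilon n^{-1/2})\le C\varepsilon+n(1-p)^n+(q(p)+\eta)^n$.
\end{theorem}

\begin{corollary}\label{cor:sing}
If $n$ is even and $d=n/2$, then
\[
\PP(M_n\text{ is singular})=n2^{-n}+(3/8+o(1))^n.
\]
For fixed $\lambda>0$ and $p=d/n\ge\lambda$, the singularity probability is $(\max\{1-p,q(p)\}+o(1))^n$. If moreover $p\le 2/3-\lambda$, it is $(1+o(1))\,n(1-p)^n$.
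\end{corollary}

At $d=n$, Theorem \ref{thm:one} is the theorem of \cite{Ti}, and \cite{HSW} gives more. Our second result treats linearly many singular values. It has the Gaussian exponent and the optimal base in the same inequality.

\begin{theorem}\label{thm:all}
Let $\lambda\in(0,1]$, $K\ge1$ and $\eta>0$. There are $C,c,n_0>0$, depending only on these parameters, with the following property. Let $n\ge n_0$, and let $M_n$ have independent rows $R_i$, uniform on $\Omega_{n,d_i}$, where $\lambda n\le d_i\le n$. Put $\beta=\max_i\beta(d_i/n)$. Then for every deterministic $A$ with $\|A\|_{\HS}\le Kn$, every $1\le k\le cn$ and every $\varepsilon\ge0$,
\[
\PP\big(s_{n-k+1}(M_n+A)\le\varepsilon kn^{-1/2}\big)\le(C\varepsilon)^{k^2}+(\beta+\eta)^{kn}.
\]
\end{theorem}

\begin{remark}
Let all $d_i$ equal $pn$, and let $k=o(n)$. If $p\le2/3$, the first $k$ columns of $M_n$ vanish with probability at least $(1-p-k/n)^{kn}$. If $p>2/3$ and all entries of $A$ equal $-1$, the first $k$ columns of $M_n+A$ vanish with probability at least $((p-k/n)/2)^{kn}$. Thus $\beta$ cannot be lowered. In particular,
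\[
\PP(\operatorname{rank}M_n\le n-k)=(1-p+o(1))^{kn}\qquad(\lambda\le p\le 2/3,\ k=o(n)).
\]
We do not prove a lower bound matching the term $(C\varepsilon)^{k^2}$, and we do not treat $d=o(n)$.
\end{remark}

Both theorems rest on a distance estimate in codimension $k$.

\begin{definition}
For a random vector $X$, the L\'evy concentration function is $\LL(X,t)=\sup_y\PP(\|X-y\|_2\le t)$.
\end{definition}

For $I\subset[n]$ with $|I|=k$, let $B_I$ consist of the rows of $M_n+A$ outside $I$. Choose a $k$-dimensional subspace $V_I\subset\ker B_I$ as a function of $B_I$. Let $P_{V_I}$ be the orthogonal projection onto it, and set
\[
Q_I(\varepsilon)=\max_{i\in I}\LL\big(P_{V_I}R_i,\varepsilon\sqrt k\big),
\]
where $B_I$ is held fixed in $\LL$. Given $B_I$, this bounds the probability that any given row in $I$ is within $\varepsilon\sqrt k$ of the row space of $B_I$.

\begin{theorem}\label{thm:dist}
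In the setting of Theorem \ref{thm:all}, for $1\le |I|=k\le cn$ and $\varepsilon\ge0$,
\[
\big(\EE\,Q_I(\varepsilon)^k\big)^{1/k}\le(C\varepsilon)^k+(\beta+\eta)^n.
\]
\end{theorem}

We use the following form of the decomposition in \cite{RV08}.

\begin{definition}
A nonzero $x\in\R^n$ is \emph{$\kappa$-compressible} if $\|x\|_1\le\kappa\sqrt n\|x\|_2$, and \emph{$\kappa$-incompressible} otherwise. A unit vector is \emph{$\rho$-elementary} if it is within distance $\rho$ of a coordinate axis.
\end{definition}

To prove Theorem \ref{thm:dist}, we remove from $V_I$ the compressible directions and the directions that come close to the integer lattice. This plan follows Rudelson \cite{Ru}. A different selection rule lets us take $k$ proportional to $n$. On the remaining subspace we use Tikhomirov's threshold argument and inversion of randomness \cite{Ti}. The main new step is a multidimensional inversion estimate, Proposition \ref{prop:gauss}, with failure probability $e^{-cn^2}$. Its proof combines high moments with Fourier analysis, as does the one-dimensional argument of \cite{HSW}. For $k\ge3$, a weighted Cauchy--Binet average then gives Theorem \ref{thm:all} without loss in the exponent.

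Several other ideas come from earlier work. The use of the entropy of a row in place of its largest atom is from \cite{LT,JSS21}. The treatment of elementary vectors by means of a weaker invertibility theorem follows \cite{JSS21}. We also use random rounding as in \cite{Li} and an amplification argument from \cite{SW}.

\subsection{Notation}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm and $B_2^m$ for the Euclidean unit ball. A set as a subscript restricts a vector to those coordinates, or a matrix to those rows. For $x\in\R^m$ put $\|x\|_{\T}=\dist(x,\frac12\Z^m)$. The Fourier transform is $\hat f(\omega)=\int f(x)e^{-2\pi i\langle\omega,x\rangle}dx$.

Unless stated otherwise, we work in the setting of Theorem \ref{thm:all}. The matrix $N=M_n+A$ has rows $N_i=R_i+A_i$, viewed as column vectors, and $q=\max_iq(d_i/n)$. Thus
\[
1/3\le q\le\beta\le1-\lambda/2,\qquad \|N\|_{\HS}\le2Kn.
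\]
We take $\eta$ so small that $(1-\lambda/2)e^{10\eta}\le1-\lambda/4$. Since $\eta$ is arbitrary, the bases $\beta+\eta$, $\beta e^\eta$ and $\beta e^{10\eta}$ are interchangeable in the three theorems, and likewise for $q$. Constants may depend on $\lambda,K,\eta$ and on the fixed parameters of the statement at hand. We always assume that $n$ is large in terms of these, and that $\kappa\le1/2$.

The letter $G$ denotes an $n\times r$ matrix with independent $\mathcal N(0,1/n)$ entries, independent of $M_n$. For $r\le n$ we use the standard bound $\PP(\|G\|>3)\le e^{-n/2}$.

\subsection{Organization}

Section \ref{sec:pre} collects elementary lemmas, and Section \ref{sec:anti} contains the anti-concentration estimates. Theorem \ref{thm:dist} is proved in Section \ref{sec:dist}. Theorem \ref{thm:all}, Theorem \ref{thm:one} and Corollary \ref{cor:sing} follow in Section \ref{sec:main}.

\section{Preliminaries}\label{sec:pre}

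\begin{lemma}\label{lem:fourier}
If $R$ is uniform on $\Omega_{m,w}$ and $x\in\R^m$, then $|\EE e^{2\pi i\langle R,x\rangle}|\le\exp(-\frac wm\|x\|_{\T}^2)$.
\end{lemma}

\begin{proof}
Average first over the signs. Maclaurin's inequality then gives
\[
|\EE e^{2\pi i\langle R,x\rangle}|\le\EE\prod_{l\in\supp R}|\cos2\pi x_l|\le\Big(\frac1m\sum_l|\cos2\pi x_l|\Big)^w.
\]
Now use $|\cos2\pi t|\le1-\dist(t,\frac12\Z)^2$.
\end{proof}

\begin{lemma}\label{lem:subspace}
For every $\zeta>0$ there is $\delta>0$ such that the following holds for large $m$. If $R$ is uniform on $\Omega_{m,w}$ and $E\subset\R^m$ is an affine subspace of dimension at most $\delta m$, then
\[
\PP\big(\dist(R,E)\le\delta\sqrt m\big)\le e^{\zeta m}\min\{2^{-w},\,q(w/m)^m\}.
\]
\end{lemma}

\begin{proof}
The projection of $\{-1,0,1\}^m$ onto $E$ lies in a ball of radius $\sqrt m$. Hence the points of $\{-1,0,1\}^m$ within $\delta\sqrt m$ of $E$ are covered by $(3/\delta)^{\delta m}$ balls of radius $2\delta\sqrt m$. Two such points in one ball differ in at most $16\delta^2m$ coordinates. For small $\delta$ there are therefore at most $e^{\zeta m/2}$ of them.

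Clearly $|\Omega_{m,w}|\ge2^w$. With $p=w/m$ we have $\binom mwp^w(1-p)^{m-w}\ge1/(m+1)$. The weighted AM--GM inequality gives
\[
|\Omega_{m,w}|^{-1}\le(m+1)\big[(p/2)^p(1-p)^{1-p}\big]^m\le(m+1)q(p)^m.\qedhere
\]
\end{proof}

In particular, there is $\delta_0>0$ such that for every affine $E\subset\R^n$ of dimension at most $\delta_0n$,
\begin{equation}\label{eq:sub}
\PP\big(\dist(R_i,E)\le\delta_0\sqrt n\big)\le(qe^\eta)^n.
\end{equation}

\begin{lemma}\label{lem:spread}
A $\kappa$-incompressible unit vector has at least $\kappa^2n/8$ coordinates with modulus in $[\frac{\kappa}{2\sqrt n},\frac3{\kappa\sqrt n}]$. Consequently, with $a=\kappa^2/6$, every $\kappa$-incompressible $x$ with $\|x\|_2\le a\sqrt n$ satisfies $\|x\|_{\T}\ge a\|x\|_2$.
\end{lemma}

\begin{proof}
The coordinates of modulus at least $\kappa/(2\sqrt n)$ have $\ell_1$-norm at least $\kappa\sqrt n/2$. By Cauchy--Schwarz there are at least $\kappa^2n/4$ of them. At most $\kappa^2n/9$ exceed $3/(\kappa\sqrt n)$. For the second claim, the corresponding coordinates of $x$ have modulus at most $1/4$, so $\|x\|_{\T}^2\ge\kappa^4\|x\|_2^2/32$.
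\end{proof}

\begin{lemma}[Random rounding]\label{lem:round}
For $\zeta,\alpha\in(0,1)$ there is $\kappa>0$ with the following property. For each $j\ge1$ there is a set $\mathcal N_j$ of at most $e^{\zeta nj}$ matrices of size $n\times j$, each with at most $\zeta nj$ nonzero entries. For every $n\times j$ matrix $X$ with $\kappa$-compressible unit columns and every matrix $B$ with $n$ columns, some $X'\in\mathcal N_j$ satisfies
\[
\|X'-X\|_{\HS}\le\alpha\sqrt j,\qquad\|B(X'-X)\|_{\HS}\le\alpha\sqrt{j/n}\,\|B\|_{\HS}.
\]
\end{lemma}

\begin{proof}
Round the entries of $X$ independently to adjacent points of $\frac{\alpha}{\sqrt n}\Z$, preserving their means. Each variance is at most $\alpha^2/(4n)$. By Markov's inequality, each displayed bound fails with probability at most $1/4$. Also $\EE|X'_{il}|=|X_{il}|$. So, except with probability $1/4$, the integer array $\sqrt nX'/\alpha$ has $\ell_1$-norm at most $s=\lfloor4\kappa nj/\alpha\rfloor$. There are at most $\binom{2nj+s}{s}$ such arrays. It remains to take $\kappa$ small.
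\end{proof}

\begin{lemma}\label{lem:cover}
Let $\mathcal K=\{S\in\R^{k\times k}:\det(\Id+SS^\top)\le56^k\}$. In the norm given by the largest Euclidean length of a row, $\mathcal K$ has a $1$-net of size at most $C^{k^2}$, with $C$ absolute.
\end{lemma}

\begin{proof}
Let $S\in\mathcal K$, and let $S'=S+E$, where the rows of $E$ have length at most $1$. Then
\[
\det(\Id+S'S'^\top)\le\det(\Id+2SS^\top)\det(\Id+2EE^\top)\le112^k3^k=336^k.
\]
For a positive definite $H$ and $\gamma\ge k$, a change of variables gives
\[
\int_{\R^k}\det(H+xx^\top)^{-\gamma}dx=(\det H)^{\frac12-\gamma}\int_{\R^k}(1+\|x\|_2^2)^{-\gamma}dx\le2\vol(B_2^k)(\det H)^{\frac12-\gamma}.
\]
Integrating one row at a time, we get $\int\det(\Id+S^\top S)^{-3k/2}dS\le(2\vol B_2^k)^k$. Hence the $1$-neighbourhood of $\mathcal K$ has volume at most $336^{3k^2/2}(2\vol B_2^k)^k$. The unit ball of our norm has volume $(\vol B_2^k)^k$, so a maximal $1$-separated subset of $\mathcal K$ has the required size.
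\end{proof}

\section{Anti-concentration for signed combinatorial vectors}\label{sec:anti}

\subsection{Estimates at a constant scale}

We need two known facts. First, if $X_l$ are independent and centered, $|X_l|\le\gamma$, and their variances sum to $\sigma^2$, then the Berry--Esseen theorem gives
\begin{equation}\label{eq:BE}
\LL\Big(\sum_lX_l,\gamma\Big)\le C\gamma/\sigma.
\end{equation}
The second is the following.

\begin{lemma}[{\cite[Corollary 1.4]{RV15}}]\label{lem:RV}
Let $X$ have independent real coordinates with $\LL(X_l,t)\le b$, and let $P$ be an orthogonal projection of rank $j$. Then $\LL(PX,t\sqrt j)\le(Cb)^j$, with $C$ absolute.
\end{lemma}

\begin{lemma}\label{lem:const}
For $\zeta,\rho>0$ there is $t\in(0,1)$ such that every row $R=R_i$ satisfies:
\begin{enumerate}
\item[(i)] $\LL(PR,t\sqrt j)\le(\beta e^\zeta)^j$ for every orthogonal projection $P$ of rank $j\ge1$;
\item[(ii)] $\LL(\langle R,x\rangle,t)\le qe^\zeta$ for every unit vector $x$ that is not $\rho$-elementary.
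\end{enumerate}
\end{lemma}

\begin{proof}
Write $d=d_i$. Let $\xi\in\{-1,0,1\}^n$ have independent symmetric coordinates, each nonzero with probability $p'=d/n-n^{-1/3}$. We first prove both claims for $\xi$, with $2t$ and $\zeta/2$ in place of $t$ and $\zeta$.

For (i) we argue as in \cite{SW}. Take independent copies $\xi^{(0)},\dots,\xi^{(m-1)}$ and put $X=\sum_s3^s\xi^{(s)}$. Balanced ternary expansions are unique, so $\LL(X_l,1/3)\le\beta(p')^m$. For $t\le3^{-m-1}$, Lemma \ref{lem:RV} gives
\[
\LL(P\xi,2t\sqrt j)^m\le\LL(PX,\sqrt j/3)\le\big(C\beta(p')^m\big)^j.
\]
Choose $m$ with $C^{1/m}\le e^{\zeta/4}$.

For (ii), assume $|x_1|\ge|x_2|\ge\cdots$. Let $\gamma$ be small and $t<\gamma/4$. If $|x_2|<\gamma$, apply \eqref{eq:BE} to $\sum_{l\ge2}x_l\xi_l$. This gives the bound $C\gamma/(\rho\sqrt{p'})\le1/3$. If $|x_2|\ge\gamma$, condition on $\xi_3,\dots,\xi_n$. On the event $|\langle\xi,x\rangle-y|\le2t$, each of $\xi_1,\xi_2$ determines the other. By Cauchy--Schwarz, this event has probability at most $q(p')$.

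Since $\beta\ge q\ge1/3$, it remains to show that, for fixed $t\in(0,1)$ and uniformly in $P$,
\begin{equation}\label{eq:couple}
\LL(PR,t\sqrt j)\le\max\big\{3^{-j},\,(1+o(1))\LL(P\xi,2t\sqrt j)\big\}.
\end{equation}
We have $\EE e^{\langle R,x\rangle}\le e^{\|x\|_2^2/2}$. Taking $x=Pg/\sqrt2$ for a standard Gaussian vector $g$ and averaging yields $\EE e^{\|PR\|_2^2/4}\le2^{j/2}$. Thus $\PP(\|PR\|_2\ge3\sqrt j)\le3^{-j}$, and only centers $y$ with $\|y\|_2\le4\sqrt j$ need be considered.

Let $w\sim\mathrm{Bin}(n,p')$ be independent of $R$. With probability $1-o(1)$ we have $d-2n^{2/3}\le w\le d$. In that case obtain $\xi$ from $R$ by erasing a uniformly random set of $d-w$ nonzero coordinates. Otherwise sample $\xi$ afresh from $\Omega_{n,w}$. This gives $\xi$ the correct law. In the first case let $h_1=o(1)$ and $h_2\le h_1$ be the probabilities of erasing one, respectively two, given nonzero coordinates. Then
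\[
\EE\big[\|P(R-\xi)\|_2^2\mid R,w\big]=h_2\|PR\|_2^2+(h_1-h_2)\sum_{l\in\supp R}P_{ll}.
\]
This is at most $26h_1j$ when $\|PR-y\|_2\le t\sqrt j$. Markov's inequality now gives \eqref{eq:couple}.
\end{proof}

\begin{lemma}\label{lem:left}
There is $t>0$ such that $\LL(M_n^\top u,t\sqrt n)\le(qe^\eta)^n$ for every unit vector $u$.
\end{lemma}

\begin{proof}
Let $\gamma$ be small and $t=\gamma\min\{\delta_0,\sqrt\lambda/2\}$. If some $|u_i|\ge\gamma$, condition on the other rows and apply \eqref{eq:sub} with $E$ a point.

Otherwise condition on all the supports. The coordinates of $M_n^\top u$ become independent. Their variances are at most $1$ and sum to at least $\lambda n$, so at least $\lambda n/2$ of them are at least $\lambda/2$. If $\|M_n^\top u-y\|_2\le t\sqrt n$, then at least $\lambda n/4$ of these coordinates are within $\gamma$ of the corresponding coordinates of $y$. By \eqref{eq:BE}, the probability is at most $2^n(C\gamma/\sqrt\lambda)^{\lambda n/4}\le3^{-n}$.
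\end{proof}

\subsection{Gaussian coefficients at exponentially small scales}

For a deterministic $n\times r$ matrix $Z$, define
\[
\Phi(Z)=\max_{i\le n}\sup_{y\in\R^r}\EE\exp\big(-\pi\|Z^\top R_i-y\|_2^2\big).
\]
This is a continuous function of $Z$. For $s\ge1$, the function $s^{-r}e^{-\pi\|x\|_2^2/s^2}$ is an average of translates of $e^{-\pi\|x\|_2^2}$. Hence
\begin{equation}\label{eq:double}
\Phi(Z/s)\le s^r\Phi(Z).
\end{equation}

Fix a partition $[n]=T_1\cup T_2\cup T_3$ with $|T_2|=|T_3|=\lfloor\delta_1n\rfloor$. We choose $\delta_1=\delta_1(\eta)\in(0,1/4)$ so small that
\begin{equation}\label{eq:T1}
q(w_1/|T_1|)^{|T_1|}\le q^ne^{\eta n/4}
\end{equation}
for every possible value $w_1$ of $|T_1\cap\supp R_i|$ and every $i$. This is possible because $q(\cdot)$ is Lipschitz and at least $1/3$.

The next proposition says that Gaussian coefficients almost never produce large concentration unless some combination of the columns is near the lattice.

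\begin{proposition}\label{prop:gauss}
Let $a,\alpha\in(0,1)$ and $L_0=2+4/(a\sqrt\lambda)$. There is $c_1>0$ such that the following holds for $1\le r\le c_1n$. Let $D$ be a positive diagonal $r\times r$ matrix with $\det D\le(qe^\eta)^{-n}$. Let $\mathcal A_D$ be the set of $n\times r$ matrices $Z$ such that
\begin{enumerate}
\item[(a)] $\|Z\theta\|_{\T}\ge\frac a2\|D\theta\|_2$ whenever $\|D\theta\|_2\le a\sqrt n/2$;
\item[(b)] $\|(Z\theta)_{T_2}\|_{\T}\ge\alpha\sqrt n/2$ whenever $\|D\theta\|_2\ge a\sqrt n/2$ and $\|\theta\|_2\le\alpha\sqrt n/6$;
\item[(c)] $\Phi(Z)\det D\ge L_0^r$.
\end{enumerate}
Then $\PP(GD\in\mathcal A_D)\le e^{-c_1n^2}$.
\end{proposition}

We will apply the following moment bound twice.

\begin{lemma}\label{lem:sample}
Let $T\subset[n]$, and let $R\in\R^T$ be a random vector independent of $G$. Let $m\ge1$ be an integer and $\sigma\in(0,1]$. Suppose that $\PP(\dist(R,E)\le\sigma\sqrt n)\le\chi$ for every affine subspace $E$ of dimension less than $m$. Let $\mu$ be the law of $G_T^\top R$ given $G$. Then for every bounded integrable $F\ge0$ and every bounded probability density $g_0$ on $\R^r$,
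\[
\EE\|\mu*F*g_0\|_\infty^m\le\|g_0\|_\infty\big(\sigma^{-r}\|F\|_1+\chi\|F\|_\infty\big)^m.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, $\|\mu*F*g_0\|_\infty^m\le\|g_0\|_\infty\int(\mu*F)^m$. For independent copies $R^1,\dots,R^m$ of $R$, a translation gives
\[
\EE\int(\mu*F)^m=\int F(y)\,\EE\prod_{l=2}^mF\big(y+G_T^\top(R^1-R^l)\big)\,dy.
\]
Condition on $R^s$ and $G_T^\top(R^1-R^s)$ for $s<l$. With probability at most $\chi$, the vector $R^l$ is within $\sigma\sqrt n$ of the affine hull of its predecessors. For any other value of $R^l$, the vector $G_T^\top(R^1-R^l)$ is conditionally Gaussian with covariance at least $\sigma^2\Id$, so its density is at most $\sigma^{-r}$. The conditional mean of the $l$-th factor is thus at most $\sigma^{-r}\|F\|_1+\chi\|F\|_\infty$. Apply this for $l=m,\dots,2$ and integrate over $y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
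Let $Z=GD$. Fix a row $R=R_i$, and let $\mu$ be the law of $G^\top R$ given $G$. Put $g(x)=(\det D)e^{-\pi\|Dx\|_2^2}$. Condition (c) says that $\|\mu*g\|_\infty\ge L_0^r$ for some $i$. Write $g=g_0*g_0*g_0*g_0$, where $g_0$ is the Gaussian density with
\[
\hat g_0(\omega)=e^{-\pi\|D^{-1}\omega\|_2^2/4},\qquad\|g_0\|_\infty=2^r\det D\le6^n.
\]
Let $O=\frac{a\sqrt n}2B_2^r$. Decompose a function as $f=f^\flat+f^\sharp$, where $f^\flat$ has Fourier transform $\hat f\mathbf 1_O$. If (a) holds, Lemma \ref{lem:fourier} with $\omega=D\theta$ gives
\[
\|(\mu*g)^\flat\|_\infty\le\int_{\R^r}e^{-\lambda a^2\|\omega\|_2^2/4}d\omega\le(L_0-2)^r.
\]
It therefore suffices to show that, outside an event of probability $e^{-cn^2}$, condition (b) implies $\|(\mu*g)^\sharp\|_\infty\le1$.

Let $w=(w_1,w_2,w_3)$ be the support sizes of $R$ in the three blocks. Given $w$, the restrictions $R_{T_s}$ are independent and uniform on $\Omega_{|T_s|,w_s}$. Thus $\mu$ is the average over $w$ of $\mu_1*\mu_2*\mu_3$, where $\mu_s$ depends only on $w_s$ and $G_{T_s}$. Call $w$ \emph{typical} if $w_2,w_3\ge\lambda|T_2|/2$. There are constants $\sigma,\nu\in(0,1)$ with the following properties.
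\begin{itemize}
\item The hypothesis of Lemma \ref{lem:sample} holds with $m=\lfloor\sigma n\rfloor$. On $T_1$ it holds with $\chi=q^ne^{\eta n/2}$ for every $w$. On $T_3$ it holds with $\chi=e^{-\nu n}$ for typical $w$. This follows from Lemma \ref{lem:subspace} and \eqref{eq:T1}.
\item The probability that $w$ is not typical is at most $e^{-\nu n}$, by Hoeffding's inequality for sampling without replacement.
\item If $w$ is typical and (b) holds, then $|\hat\mu_2\hat g_0|\le e^{-\nu n}$ outside $O$. Indeed, Lemma \ref{lem:fourier} bounds $\hat\mu_2$ when $\|D^{-1}\omega\|_2\le\alpha\sqrt n/6$, and $\hat g_0$ is exponentially small otherwise.
\end{itemize}
Put $H=e^{\nu n/20}$. Since $\vol(O)\le(Cn/r)^{r/2}$, we can choose $c_1$ so that
\[
2^r\le e^{\eta n/2},\qquad\sigma^{-r}+1\le H,\qquad\vol(O)\le H.
\]
We now fix $w$ and expose the three blocks of $G$ in turn.

\emph{First block.} Apply Lemma \ref{lem:sample} with $F=g_0$. Here $\chi\|g_0\|_\infty\le1$. By Markov's inequality, except with probability $6^nH^{-m}$, the probability density $f=\mu_1*g_0*g_0$ satisfies $\|f\|_\infty\le H^2$. Then also $\|f\|_2^2\le H^2$.

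\emph{Second block.} Let $h=(f*\mu_2*g_0)^\sharp$, a real function. We have $\|h\|_\infty\le H^2+\vol(O)\le2H^2$. If $w$ is typical and (b) holds, Plancherel's theorem gives $\|h\|_2^2\le e^{-2\nu n}H^2$.

\emph{Third block.} Both $h$ and condition (b) are determined by $G_{T_1\cup T_2}$. Fix this matrix so that the preceding bounds and (b) hold, and let $w$ be typical. Apply Lemma \ref{lem:sample} on $T_3$ with $F=h^2$. Now
\[
\sigma^{-r}\|F\|_1+\chi\|F\|_\infty\le H^3e^{-2\nu n}+4H^4e^{-\nu n}\le5H^{-16}.
\]
By Jensen's and Markov's inequalities, except with conditional probability $6^nH^{-m}$,
\[
\|\mu_3*h*g_0\|_\infty^2\le\|\mu_3*h^2*g_0\|_\infty\le5H^{-15}\le1/4.
\]

The function $(\mu*g)^\sharp$ is the average over $w$ of $\mu_3*h*g_0$. Typical values of $w$ contribute at most $1/2$ to its supremum norm. The others contribute at most $2H^2e^{-\nu n}\le1/2$. Summed over all $w$ and $i$, the exceptional probabilities are at most $2(n+1)^46^nH^{-m}$. This is at most $e^{-c_1n^2}$ after decreasing $c_1$.
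\end{proof}

\section{Proof of Theorem \ref{thm:dist}}\label{sec:dist}

\subsection{The random kernel has few compressible directions}

\begin{proposition}\label{prop:comp}
Let $\rho>0$. There are $\delta_2,\kappa>0$ such that, if $B$ consists of a fixed set of at least $(1-\delta_2)n$ rows of $N$, then:
\begin{enumerate}
\item[(i)] for each $j\ge1$, $\ker B$ contains $j$ orthonormal $\kappa$-compressible vectors with probability at most $(\beta e^\eta)^{nj}$;
\item[(ii)] $\ker B$ contains a $\kappa$-compressible unit vector that is not $\rho$-elementary with probability at most $(qe^\eta)^n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\delta_2=\zeta$ small. Let $t$ be given by Lemma \ref{lem:const} for $\zeta$ and $\rho/2$. Choose $\alpha$ small in terms of $\zeta,t,\rho,K$, and then take $\kappa$ from Lemma \ref{lem:round}.

Suppose $X$ has $j$ orthonormal compressible columns and $BX=0$. Its approximation $X'\in\mathcal N_j$ satisfies $\|BX'\|_{\HS}\le2K\alpha\sqrt{nj}$. By Mirsky's inequality, $\sum_l(s_l(X')-1)^2\le\alpha^2j$. So at least $(1-\zeta)j$ singular values of $X'$ are at least $1/2$. Let $P$ project onto the span of their left singular vectors; it depends only on $X'$. All but at most $\zeta n$ rows of $B$ satisfy
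\[
\|PN_i\|_2\le2\|X'^\top N_i\|_2\le4K\alpha\sqrt{j/\zeta}\le t\sqrt{\operatorname{rank}P}.
\]
Take a union bound over $X'$ and the exceptional rows. By Lemma \ref{lem:const}(i), the probability in (i) is at most
\[
e^{\zeta nj}(e/\zeta)^{\zeta n}(\beta e^\zeta)^{(1-\zeta)(1-2\zeta)nj}\le(\beta e^\eta)^{nj}
\]
for small $\zeta$. For (ii), take $j=1$. If $\alpha\le\rho/4$, then $X'/\|X'\|_2$ is not $(\rho/2)$-elementary, and we use Lemma \ref{lem:const}(ii) instead.
\end{proof}

\subsection{The incompressible part of the kernel}

In this subsection $\kappa\in(0,1/2]$ is any fixed number, $|I|=k$ and $B=B_I$. Put
\[
a=\kappa^2/6,\qquad D_0=6/a,\qquad L=3e^{4\pi}L_0,\qquad\Lambda=(qe^\eta)^{-n/k},
\]
where $L_0$ is as in Proposition \ref{prop:gauss}. Note that $L\ge D_0$, and that $L$ depends only on $\kappa$ and $\lambda$.

\begin{definition}
For $1\le r\le k$, an \emph{$r$-frame} is an $n\times r$ matrix $Y$ with orthogonal columns whose lengths lie in $[D_0,\Lambda]$. Let $D_Y$ be the diagonal matrix of these lengths. The frame is \emph{$\alpha$-regular} if its range contains no $\kappa$-compressible vector and
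\[
\|(Y\theta)_{T_2}\|_{\T}\ge\alpha\sqrt n\quad\text{whenever}\quad\|\theta\|_2\le\alpha\sqrt n,\ \ \|Y\theta\|_2\ge a\sqrt n/2.
\]
The \emph{type} of $Y$ is the diagonal matrix $D$ obtained by rounding each diagonal entry of $D_Y$ down to a number of the form $2^lD_0$.
\end{definition}

There are at most $(2n)^r$ types. Each satisfies $\det D\le\Lambda^r\le(qe^\eta)^{-n}$ and $(\det D)^k\le3^{nr}$. The next lemma takes the place of a net argument. It compares frames in $\ker B$ with Gaussian matrices.

\begin{lemma}\label{lem:transfer}
Fix a type $D$ and a Borel set $\mathcal A$ of $n\times r$ matrices. Let $\mathcal Y$ be the set of $r$-frames $Y$ of type $D$ with $\Phi(Y)\det D_Y\le L^r$ and $\PP(Y+G\in\mathcal A)\ge1/2$. Then
\[
\PP(BY=0\text{ for some }Y\in\mathcal Y)\le(C_KL)^{nr}\,\PP(GD\in\mathcal A),
\]
where $C_K$ depends only on $K$.
\end{lemma}

\begin{proof}
Put $\phi_i(Z)=\EE e^{-\pi\|Z^\top N_i\|_2^2}$, and define
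\[
\mathcal A'=\Big\{Z\in\mathcal A:\prod_{i\notin I}\phi_i(Z)\le(60KL)^{nr}(\det D)^{k-n}\Big\},\qquad
\Psi(B)=\EE_G\big[\mathbf 1_{\mathcal A'}(GD)e^{-\pi\|BGD\|_{\HS}^2}\big].
\]
The set $\mathcal A'$ is deterministic and the rows are independent, so
\begin{equation}\label{eq:mean}
\EE\Psi(B)\le(60KL)^{nr}(\det D)^{k-n}\,\PP(GD\in\mathcal A).
\end{equation}

Now fix $B$ and $Y\in\mathcal Y$ with $BY=0$. We bound $\Psi(B)$ from below. Let $b_i^2=1+2\pi(1+\|A_i\|_2/\sqrt n)^2$. By AM--GM, $\prod_ib_i\le(6K)^n$. Integrating over the Gaussian vector $G^\top N_i$ and using \eqref{eq:double}, we get
\[
\EE_G\phi_i(Y+G)\le\Phi(Y/b_i)\le b_i^r\Phi(Y).
\]
With probability at least $9/10$, the average of $b_i^{-r}\phi_i(Y+G)$ over $i\notin I$ is therefore at most $10\Phi(Y)$. By AM--GM, the product bound in the definition of $\mathcal A'$ then holds for $Z=Y+G$.

Each of the bounds $\|BG\|_{\HS}^2\le40K^2nr$ and $\|G\|_{\HS}^2\le10r$ also holds with probability at least $9/10$. Thus, with probability at least $1/5$,
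\[
Z\in\mathcal A',\qquad\|BZ\|_{\HS}^2\le40K^2nr,\qquad\|ZD^{-1}\|_{\HS}\le6\sqrt r.
\]
At any such $Z$, the density of $GD$ is at least $(\det D)^{-n}e^{-18nr}$ times the density of $Y+G$. Hence
\[
\Psi(B)\ge\tfrac15e^{-(18+40\pi K^2)nr}(\det D)^{-n}.
\]
The lemma follows from Markov's inequality, \eqref{eq:mean} and $(\det D)^k\le3^{nr}$.
\end{proof}

\begin{lemma}\label{lem:flat}
For $\alpha\in(0,1)$ and $\Gamma\ge1$ there is $c>0$ such that the following holds for $1\le r\le k\le cn$. With probability at least $1-e^{-\Gamma nr}$, every $\alpha$-regular $r$-frame $Y$ with $BY=0$ satisfies $\Phi(Y)\det D_Y\le L^r$.
\end{lemma}

\begin{proof}
Suppose some $Y$ violates the bound. For $t\in[D_0,\Lambda]$, shorten to length $t$ every column that is longer than $t$. This preserves regularity and the equation $BY=0$. At $t=D_0$ we have $\Phi(Y)\det D_Y\le D_0^r\le L^r$. By continuity we may therefore assume that
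\[
\Phi(Y)\det D_Y=L^r.
\]
Let $D$ be the type of $Y$. We claim that $Z=Y+G$ lies in the set $\mathcal A_D$ of Proposition \ref{prop:gauss} with probability at least $1/2$.

We have $\|D\theta\|_2\le\|Y\theta\|_2\le2\|D\theta\|_2$. If $\|G\|\le3$, then $\|G\theta\|_2\le3\|\theta\|_2\le\frac a2\|D\theta\|_2$. Thus (a) follows from Lemma \ref{lem:spread}, and (b) follows from regularity.

For (c), choose $i$ and $y$ attaining $\Phi(Y)$. Let $\widetilde\EE$ be expectation with respect to the law of $R_i$ reweighted in proportion to $e^{-\pi\|Y^\top R_i-y\|_2^2}$. Since $\EE_G\widetilde\EE\|G^\top R_i\|_2^2\le r$, we have $\widetilde\EE\|G^\top R_i\|_2^2\le4r$ with probability at least $3/4$. In that case the inequality $\frac12\|x+x'\|_2^2\le\|x\|_2^2+\|x'\|_2^2$, Jensen's inequality and \eqref{eq:double} give
\[
2^{r/2}\Phi(Z)\ge\Phi(Z/\sqrt2)\ge\Phi(Y)\,\widetilde\EE e^{-\pi\|G^\top R_i\|_2^2}\ge e^{-4\pi r}\Phi(Y).
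\]
As $\det D\ge2^{-r}\det D_Y$, this implies (c) and proves the claim.

By Lemma \ref{lem:transfer} and Proposition \ref{prop:gauss}, the failure probability is at most $(2n)^r(C_KL)^{nr}e^{-c_1n^2}$. This is at most $e^{-\Gamma nr}$ if $c$ is small.
\end{proof}

We now remove the directions that prevent regularity.

\begin{proposition}\label{prop:incomp}
For $\Gamma\ge1$ there is $c>0$ such that the following holds for $k\le cn$. Let $V\subset\ker B$ be a subspace determined by $B$, of dimension at most $k$, that contains no $\kappa$-compressible vector. Then there is a subspace $W\subset V$, determined by $B$, such that for every $r\ge1$:
\begin{enumerate}
\item[(i)] $\PP(\dim V-\dim W=r)\le2e^{-\Gamma nr}$;
\item[(ii)] the probability that $\dim W=r$ and the following estimate fails is at most $e^{-\Gamma nr}$:
\begin{equation}\label{eq:flatW}
\max_{i\in I}\LL(P_WR_i,\varepsilon\sqrt k)\le e^{\pi k}(L\varepsilon)^{\dim W}\quad\text{for all }\varepsilon\ge1/\Lambda.
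\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\alpha\le a^2/48$ be a small constant, fixed below, and put $\ell=a\sqrt n/8$. Given $y_1,\dots,y_{s-1}$, call $y\in V$ \emph{admissible at step $s$} if it is orthogonal to these vectors, $\ell\le\|y\|_2\le\alpha\sqrt n\Lambda$, and
\begin{equation}\label{eq:adm}
\Big\|\Big(y+\sum_{b<s}\theta_by_b\Big)_{T_2}\Big\|_{\T}\le\alpha\sqrt n\quad\text{for some }\theta\in B_2^{s-1}.
\end{equation}
The admissible vectors form a compact set. If it is nonempty, let $y_s$ be a shortest element. Otherwise stop, and let $W$ be the orthogonal complement in $V$ of the chosen vectors.

\emph{Proof of (ii).} For $\varepsilon\ge1/D_0$, the estimate \eqref{eq:flatW} is trivial. Let $1/\Lambda\le\varepsilon\le1/D_0$, and let the columns of $X$ be an orthonormal basis of $W$. No vector of $W$ is admissible at the final step, so $X/\varepsilon$ is an $\alpha$-regular frame. The left side of \eqref{eq:flatW} is at most $e^{\pi k}\Phi(X/\varepsilon)$. Now apply Lemma \ref{lem:flat}.

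\emph{Proof of (i).} Suppose that exactly $r$ vectors were chosen. Then $Y=(y_1,\dots,y_r)/(\alpha\sqrt n)$ is an $r$-frame. We first show that it is $\alpha^2$-regular. If not, some $x=\sum_s\theta_sy_s$ satisfies
\[
\|\theta\|_2\le\alpha,\qquad\|x\|_2\ge4\ell,\qquad\|x_{T_2}\|_{\T}<\alpha^2\sqrt n.
\]
Replace $\theta_s$ by $0$ whenever $\|y_s\|_2<2\ell$. This moves $x$ by at most $2\ell\alpha\le\alpha\sqrt n/4$. After this change, $\|x\|_2\ge\ell$ and $\|x_{T_2}\|_{\T}\le\alpha\sqrt n$. Let $s$ be the largest index for which $z=\sum_{b\ge s}\theta_by_b$ has length at least $\ell$. Then $\theta_s\ne0$, so $\|y_s\|_2\ge2\ell$, and
\[
\ell^2\le\|z\|_2^2<\alpha^2\|y_s\|_2^2+\ell^2<\|y_s\|_2^2.
\]
The identity $x=z+\sum_{b<s}\theta_by_b$ shows that $z$ was admissible at step $s$. This contradicts the choice of $y_s$.

By Lemma \ref{lem:flat} with parameter $\alpha^2$, outside an event of probability $e^{-\Gamma nr}$ we thus have $\Phi(Y)\det D_Y\le L^r$. Fix $(1/\Lambda)$-nets $\Theta_s\subset B_2^{s-1}$ of size at most $(3\Lambda)^k\le9^n$. Let $\mathcal A$ be the set of $Z=(z_1,\dots,z_r)$ such that for every $s\le r$ there is $\theta\in\Theta_s$ with
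\[
\Big\|\alpha\sqrt n\Big(z_s+\sum_{b<s}\theta_bz_b\Big)_{T_2}\Big\|_{\T}\le7\alpha\sqrt n.
\]
If $\|G\|\le3$, then $Y+G\in\mathcal A$. Indeed, moving $\theta$ in \eqref{eq:adm} to the net costs at most $\alpha\sqrt n$, and adding $G$ costs at most $3\sqrt2\,\alpha\sqrt n$.

Let $D$ be the type of $Y$, so that $D_{ss}\ge a/(16\alpha)$. For $Z=GD$, the coordinates of $\alpha\sqrt nz_s$ are independent Gaussian variables with standard deviation at least $a/16$. Their densities modulo $1/2$ are at most $9/a$. Expose the columns one at a time, and use the volume of a ball of radius $7\alpha\sqrt n$ in $\R^{T_2}$. This gives
\[
\PP(GD\in\mathcal A)\le\Big[9^n\Big(\frac{C\alpha}{a\sqrt{\delta_1}}\Big)^{|T_2|}\Big]^r
\]
with $C$ absolute. Since $L$ does not depend on $\alpha$, we can fix $\alpha$ so that this bound, multiplied by $(2n)^r(C_KL)^{nr}$, is at most $e^{-\Gamma nr}$. Lemma \ref{lem:transfer} then gives (i). The constant $c$ is chosen last, from Lemma \ref{lem:flat} for $\alpha$ and $\alpha^2$.
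\end{proof}

\begin{corollary}\label{cor:small}
Fix $\kappa$, and let $|I|=k\in\{1,2\}$. With probability at least $1-e^{-4n}$, either $\ker B_I$ contains a $\kappa$-compressible vector or
\[
Q_I(\varepsilon)\le C\big(\varepsilon^k+(qe^\eta)^n\big)\quad\text{for all }\varepsilon\ge0.
\]
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:incomp} with $\Gamma=5$. Take $V=V_I$ if this space has no compressible vector, and $V=\{0\}$ otherwise. With probability at least $1-e^{-4n}$, we have $W=V$ and \eqref{eq:flatW} holds. For $\varepsilon<1/\Lambda$, use monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
Take $\kappa$ from Proposition \ref{prop:comp}, say with $\rho=1/2$. Choose a maximal orthonormal family of compressible vectors in $V_I$, and let $J$ be its size. Its orthogonal complement $V$ in $V_I$ contains no compressible vector. Apply Proposition \ref{prop:incomp} with $\Gamma=2/\eta$, and put $J'=\dim V-\dim W$.

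Let $b=\beta e^{3\eta}<1$. Using $\min\{x,y\}\le x^{1-\eta}y^\eta$ and $\beta\ge1/3$, we get for all $j,r\ge0$
\[
\PP(J=j,\,J'=r)\le\min\big\{(\beta e^\eta)^{nj},\,2e^{-\Gamma nr}\big\}\le2b^{n(j+r)}.
\]
As $\dim W=k-J-J'$, the probability that $\dim W<\eta k$ is at most $2(k+1)^2b^{(1-\eta)nk}$. The probability that $\dim W\ge\eta k$ and \eqref{eq:flatW} fails is at most $ke^{-2nk}\le kb^{nk}$. Since $W\subset V_I$, it follows for $\varepsilon\ge1/\Lambda$ that
\begin{align*}
\EE Q_I(\varepsilon)^k&\le3(k+1)^2b^{(1-\eta)nk}+2e^{\pi k^2}\sum_{j+r\le k}b^{n(j+r)}(L\varepsilon)^{k(k-j-r)}\\
&\le C^{k^2}\max\big\{(L\varepsilon)^k,\,b^{(1-\eta)n}\big\}^k.
\end{align*}
For $\varepsilon<1/\Lambda$, use the bound at $1/\Lambda$ and recall that $\Lambda^{-k}\le(\beta e^\eta)^n$. Finally, $b^{1-\eta}\le\beta e^{5\eta}$, and $(CL)^k\le e^{\eta n}$ when $c$ is small. Taking $k$-th roots gives the bound $(CL\varepsilon)^k+(\beta e^{6\eta})^n$.
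\end{proof}

\section{Proofs of Theorems \ref{thm:all} and \ref{thm:one}}\label{sec:main}

We first treat compressible vectors acting on the left.

\begin{lemma}\label{lem:leftcomp}
For every $\delta>0$ there are $\kappa>0$ and a family of at most $e^{\eta n}$ events $\mathcal F_z$ with the following properties. Each $\mathcal F_z$ has probability at most $(qe^\eta)^n$ and is determined by the rows in a fixed set $\Sigma_z$ of size at most $\delta n$. If $\|N^\top u\|_2\le1$ for some $\kappa$-compressible unit vector $u$, then some $\mathcal F_z$ occurs.
\end{lemma}

\begin{proof}
Take $t$ from Lemma \ref{lem:left}. Apply Lemma \ref{lem:round} with $j=1$, $B=N^\top$, $\zeta=\min\{\eta,\delta\}$ and $\alpha=\min\{1/2,t/(8K)\}$. It replaces $u$ by some $z\in\mathcal N_1$ with $\|z\|_2\ge1/2$ and $\|N^\top z\|_2\le1+t\sqrt n/4$. For nonzero $z\in\mathcal N_1$, set $\mathcal F_z=\{\|N^\top z\|_2\le t\sqrt n\|z\|_2\}$ and $\Sigma_z=\supp z$.
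\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
We may assume $0<\varepsilon\le1$. Put $\tau=\varepsilon k/\sqrt n$ and $\mathcal E=\{s_{n-k+1}(N)\le\tau\}$. On $\mathcal E$ there is an $n\times k$ matrix $U$ with orthonormal columns and $\|U^\top N\|\le\tau$. Denote its rows by $u_i\in\R^k$. For $|I|=k$, let the columns of $X^I$ be an orthonormal basis of $V_I$, chosen as a function of $B_I$. Since $B_IX^I=0$,
\begin{equation}\label{eq:schur}
\|U_I^\top N_IX^I\|\le\tau.
\end{equation}

\emph{The case $k\ge3$.} Let $\mathcal T$ be the set of powers of two in $[1,2\sqrt n]$. Let $t_i$ be its least element with $\|u_i\|_2\le t_i\sqrt{k/n}$, and put $\ell_i=t_i\sqrt{k/n}$. Then $\ell_i^2\le k/n+4\|u_i\|_2^2$, so $\sum_i\ell_i^2\le5k$. Let $\widetilde U$ have rows $u_i/\ell_i$. By Cauchy--Binet and the multinomial theorem,
\[
\sum_{|I|=k}(\det\widetilde U_I)^2\prod_{i\in I}\ell_i^2=1,\qquad\sum_{|I|=k}\prod_{i\in I}\ell_i^2\le\frac{(5k)^k}{k!}\le14^k.
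\]
Call $I$ \emph{good} if $(\det\widetilde U_I)^2\ge28^{-k}$. The other sets contribute at most $1/2$ to the first sum. Hadamard's inequality gives $|\det\widetilde U_I|\le1$, and hence
\begin{equation}\label{eq:good}
\sum_{I\text{ good}}\prod_{i\in I}\ell_i^2\ge\frac12.
\end{equation}

For any $t\in\mathcal T^I$, let $S(I,t)$ be the $k\times k$ matrix with rows $t_i(X^I)^\top N_i/(\varepsilon\sqrt k)$, $i\in I$. Take a good $I$ and the values $t_i$ defined above, and write $S=S(I,t)$. By \eqref{eq:schur}, $\|\widetilde U_I^\top S\|\le1$. So $\widetilde U_I^\top(\Id+SS^\top)\widetilde U_I$ has trace at most $2k$, and therefore determinant at most $2^k$. Thus $S$ lies in the set $\mathcal K$ of Lemma \ref{lem:cover}. By \eqref{eq:good},
\[
\mathbf 1_{\mathcal E}\le2\Big(\frac kn\Big)^k\sum_{|I|=k}\ \sum_{t\in\mathcal T^I}\mathbf 1_{\{S(I,t)\in\mathcal K\}}\prod_{i\in I}t_i^2.
\]

For fixed $I$ and $t$, the rows of $S(I,t)$ are independent given $B_I$. Lemma \ref{lem:cover}, H\"older's inequality and Theorem \ref{thm:dist} give
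\[
\PP(S(I,t)\in\mathcal K)\le C^{k^2}\EE\prod_{i\in I}Q_I(\varepsilon/t_i)\le C^{k^2}\prod_{i\in I}\big[(C\varepsilon/t_i)^k+(\beta e^\eta)^n\big].
\]
Since $k\ge3$, we have $\sum_{t\in\mathcal T}t^{2-k}\le2$. Also $\sum_{t\in\mathcal T}t^2\le6n$ and $\binom nk(k/n)^k\le e^k$. Therefore
\[
\PP(\mathcal E)\le2e^kC^{k^2}\big[2(C\varepsilon)^k+6n(\beta e^\eta)^n\big]^k\le(C'\varepsilon)^{k^2}+(\beta e^{2\eta})^{kn}
\]
when $c$ is small.

\emph{The case $k\le2$.} Take $\delta_2$ from Proposition \ref{prop:comp}. Choose $\kappa$ small enough for that proposition and for Lemma \ref{lem:leftcomp} with $\delta=\min\{\delta_0,\delta_2/2\}$.

Suppose first that the range of $U$ contains no compressible vector. Then at least $c'n^k$ sets $I$ satisfy $s_k(U_I)\ge c'/\sqrt n$. For $k=1$ this is Lemma \ref{lem:spread}. For $k=2$, discard the at most $\kappa^2n/16$ indices with $\|u_i\|_2^2>32/(\kappa^2n)$. By Lemma \ref{lem:spread}, at least $\kappa^2n/16$ remaining indices $i$ have $\|u_i\|_2\ge\kappa/(2\sqrt n)$. For each such $i$, apply the lemma to $U\theta$, where $\theta$ is a unit vector orthogonal to $u_i$. We get at least $\kappa^2n/16$ remaining indices $i'$ with $|\det U_{\{i,i'\}}|\ge\kappa^2/(4n)$, which proves the assertion. For these sets, \eqref{eq:schur} gives $\|N_IX^I\|\le C\varepsilon$. Averaging over $I$, this part of $\mathcal E$ has probability at most $C\max_I\EE Q_I(C\varepsilon)^k$, and Theorem \ref{thm:dist} applies.

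On the rest of $\mathcal E$, some $\mathcal F_z$ occurs. This has probability at most $(qe^{2\eta})^n$, which settles $k=1$. It also settles $k=2$ when $\tau\ge n^{-3}$, since then $(qe^{2\eta})^n\le\varepsilon^4$. So let $k=2$ and $\tau<n^{-3}$. Fix $z$, write $\Sigma=\Sigma_z$, and split $\mathcal E\cap\mathcal F_z$ into two parts.

In the first part, $\|u_i\|_2\le n^{-4}$ for all $i\notin\Sigma$. Then $\|U_\Sigma^\top N_\Sigma\|\le\tau+2Kn^{-5/2}\le n^{-2}$. By Cauchy--Binet, some pair $I$ has $|\det U_I|\ge1/n$. Necessarily $I\subset\Sigma$ and $s_2(U_I)\ge1/n$. Hence both rows of $N_I$ are within $1/n$ of the row space of $N_{\Sigma\setminus I}$. By \eqref{eq:sub}, this part has probability at most $n^2(qe^\eta)^{2n}$.

In the second part, some $i\notin\Sigma$ has $\|u_i\|_2>n^{-4}$. Since $\sum_{i'\ne i}(\det U_{\{i,i'\}})^2=\|u_i\|_2^2$, there is a pair $I=\{i,i'\}$ with $s_2(U_I)\ge n^{-5}$. By \eqref{eq:schur}, $\|(X^I)^\top N_i\|_2\le n^5\varepsilon$. Fix $i$ and $i'$. The row $N_i$ is independent of the pair $(\mathcal F_z,B_I)$. Let $\mathcal C$ be the event that the rows outside $\Sigma\cup I$ have a compressible vector in their common kernel. It is independent of $\mathcal F_z$, and it occurs whenever $\ker B_I$ contains a compressible vector. By Proposition \ref{prop:comp}, $\PP(\mathcal C)\le(\beta e^\eta)^n$. By Corollary \ref{cor:small}, the contribution of $i,i'$ is at most
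\[
\EE\big[\mathbf 1_{\mathcal F_z}Q_I(n^5\varepsilon)\big]\le C(qe^\eta)^n\big[n^{10}\varepsilon^2+(\beta e^\eta)^n\big]+e^{-4n}.
\]
Summing over $i,i',z$ and adding the first parts, we obtain at most
\[
(\beta e^{3\eta})^n\varepsilon^2+(\beta e^{3\eta})^{2n}\le\varepsilon^4+2(\beta e^{3\eta})^{2n}.\qedhere
\]
\end{proof}

From now on $A=0$ and all $d_i$ equal $d=pn$. Note that $\beta^2\le q$. The next lemma uses the shifts and unequal support sizes allowed in Theorem \ref{thm:all}.

\begin{lemma}\label{lem:elem}
There is $\rho>0$ such that for $0\le t\le1/4$, the following event has probability at most $t+(qe^{3\eta})^n$: the matrix $M_n$ has no zero column, and $\|M_nx\|_2\le t$ for some $\rho$-elementary $x$.
\end{lemma}

\begin{proof}
Given the supports, the entries of $M_n$ are independent, centered and bounded by $1$. Hence $\|M_n\|\le C_1\sqrt n$ except with probability $3^{-n}$, where $C_1$ is absolute \cite[Theorem 4.4.5]{Ve}. Assume this bound. At the cost of a factor $n$, we may also assume that $x=(x_1,x')$ with $\|x'\|_2\le\rho$ and $|x_1|\ge1/2$.

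The first column $v$ of $M_n$ then satisfies $\|v\|_2\le2(t+C_1\rho\sqrt n)$. So it has at most $s=\lfloor16C_1^2\rho^2n\rfloor$ nonzero entries. For small $\rho$, this has probability at most $\binom ns\beta^{n-s}\le(\beta e^\eta)^n$.

Condition on such a column $v\ne0$, and say $v_n\ne0$. The truncated rows $R_i'\in\R^{n-1}$ are independent and uniform on $\Omega_{n-1,d-|v_i|}$. Condition also on $R_n'$. Let $N'$ be the $(n-1)\times(n-1)$ matrix with rows $R_i'-v_iv_nR_n'$, $i<n$. It satisfies the hypotheses of Theorem \ref{thm:all} with parameters $\lambda/2$ and $K=1$, and its base is $\beta+O(1/n)$. We have
\[
(N'x')_i=(M_nx)_i-v_iv_n(M_nx)_n,
\]
so $\|N'x'\|_2\le2\sqrt nt$. Also $|\langle R_n',x'\rangle|\ge|x_1|-t\ge1/4$, so $\|x'\|_2\ge1/(4\sqrt n)$. Therefore $s_{n-1}(N')\le8nt$. By Theorem \ref{thm:all} with $k=1$, the conditional probability of this is at most $Cn^{3/2}t+(\beta e^\eta)^n$. The total probability is at most
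\[
3^{-n}+n(\beta e^\eta)^n\big[Cn^{3/2}t+(\beta e^\eta)^n\big]\le t+(qe^{3\eta})^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Take $\rho$ from Lemma \ref{lem:elem}. Then take $\kappa$ small enough for Proposition \ref{prop:comp} and for Lemma \ref{lem:leftcomp} with $\delta=1$. Put $t=2\varepsilon/\kappa$. By enlarging $C$, we may assume $t\le1/4$.

Suppose that $M_n$ has no zero column and that $\|M_n^\top u\|_2\le\varepsilon/\sqrt n$ for a unit vector $u$. By Lemma \ref{lem:leftcomp}, this happens with $u$ compressible with probability at most $(qe^{2\eta})^n$.

Let $\mathcal E_i$ be the event that $M_n$ has no zero column and $|\langle R_i,x\rangle|\le t$ for all unit $x\in\ker B_{\{i\}}$. For such $x$ we have $u_i\langle R_i,x\rangle=\langle M_n^\top u,x\rangle$. So if $u$ is incompressible, Lemma \ref{lem:spread} shows that $\mathcal E_i$ occurs for at least $\kappa^2n/8$ indices $i$. This has probability at most $8\kappa^{-2}\max_i\PP(\mathcal E_i)$.

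On $\mathcal E_i$ there are three possibilities for $\ker B_{\{i\}}$.
\begin{itemize}
\item It contains a $\rho$-elementary $x$. Then $\|M_nx\|_2\le t$, and Lemma \ref{lem:elem} gives the bound $t+(qe^{3\eta})^n$.
\item It contains a compressible unit vector that is not $\rho$-elementary. Proposition \ref{prop:comp}(ii) gives the bound $(qe^\eta)^n$.
\item It contains no compressible vector. Conditioning on $B_{\{i\}}$ and using Corollary \ref{cor:small} gives the bound $C(t+(qe^\eta)^n)+e^{-4n}$.
\end{itemize}
Altogether we get at most $C\varepsilon+(qe^{4\eta})^n$, which proves the first claim. The second follows because each column vanishes with probability $(1-p)^n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sing}]
The upper bounds follow from Theorem \ref{thm:one} with $\varepsilon=0$. For the last one, note that $1-p-q(p)=p(1-3p/2)$ is bounded away from zero when $\lambda\le p\le2/3-\lambda$.

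For the lower bounds, two given columns both vanish with probability at most $(1-p)^{2n}$. The first two columns coincide with probability
\[
\Big(\frac{(n-d)(n-d-1)+d(d-1)/2}{n(n-1)}\Big)^n=\big(q(p)+O(1/n)\big)^n.
\]
These facts and Bonferroni's inequality give the two statements for general $p$. For $p=1/2$, consider the $n$ events that a given column vanishes, together with the event that the first two columns coincide. Any two of them occur together with probability at most $(1/4+o(1))^n$. Their union therefore has probability at least $n2^{-n}+(3/8+o(1))^n$.
\end{proof}

\end{document}
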